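# Data-Dependent Probability Estimation Is Computationally as Hard as Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the probability of an event selected from the data be estimated efficiently when the domain is too large to enumerate? Feldman, Kale, Majid, and Talwar [FKMT26] showed that this task needs far fewer samples than learning the distribution, but their discrete estimators take time at least linear in the domain size $d$. We show that efficient estimators lose this advantage, under the worst-case assumption that polynomial-size circuits cannot be PAC learned by polynomial-size learners.

For one explicit rule, every distribution becomes hard once short tags are attached to its points. Up to vanishing terms, the mean squared error of every efficient estimator is at least a quarter of the expected squared missing mass, and this constant is attained. Consequently, efficient estimators need $\Theta(k)$ samples for distributions with $k$ support points in $\{0,1\}^\ell$, although $O(\ell\sqrt k)$ suffice statistically. For a smoothed sample size, reducing the running time from $d$ to $d^{\alpha}$ would speed up exhaustive search for learning by the same exponent. In contrast, for Gaussian distributions we attain the bound of [FKMT26] in polynomial time at every sample size, answering one of their questions.

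## 1 Introduction

A learning algorithm selects its own error region, so its test error is the probability of an event that depends on the training sample. *Data-dependent probability estimation* asks for such a probability, given only the sample and the rule that selected the event [GNSW24a, GNSW24b, FKRTT26].

Feldman, Kale, Majid, and Talwar [FKMT26] showed that this is much easier than learning the distribution. On a domain of size $d$, constant accuracy for an arbitrary rule takes $\widetilde O(\sqrt d)$ samples. If the sample size is drawn at random from an interval, $O(\log d)$ samples are enough. The second guarantee is especially attractive for high-dimensional data, since it is linear in the length of one observation.

Both estimators keep a weight for every point of the domain. When observations are $\ell$-bit strings, this takes time $2^\ell$, even if the distribution has few support points and the rule is a short program. One might hope that an estimator designed for the code of a particular rule could avoid this cost. We therefore ask:

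> *On a domain too large to enumerate, can an efficient estimator use fewer samples than it takes to learn the distribution?*

### 1.1 Our Results

We show that it cannot, unless circuits are learnable. The obstacle is exactly the part of the distribution that has not been observed.

Let $D$ be a distribution on $\{0,1\}^\ell$, let $d=2^\ell$, and let $S\sim D^n$. A rule maps a sample $s$ to an event with indicator $f_s$. We write $D(f)=\mathbb E_D[f]$ and define the risk and the missing mass by

$$\mathcal R_n(\hat p,D)=\mathbb E\big(\hat p(S)-D(f_S)\big)^2,\qquad U_n=D(\{x: x\notin S\}).$$

A rule is *efficient* if a single deterministic polynomial-time algorithm computes $f_s(x)$ from $(s,x)$. In our lower bounds an estimator is a randomized circuit, which may be tailored to the rule with unlimited preprocessing.

A *concept class* is a family of Boolean circuits $C_\lambda(\kappa,x)$ of size $\mathrm{poly}(\lambda)$, where the key $\kappa\in\{0,1\}^\lambda$ names a concept. It is *learnable in size* $t(\lambda)$ if a randomized circuit of that size, given labeled examples, predicts the label of a fresh point with error at most $1/10$. This must hold for every key and every distribution of points. Exhaustive search achieves size $2^\lambda\mathrm{poly}(\lambda)$.

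**Assumption 1.1.** Some concept class is not learnable in polynomial size.

This worst-case assumption follows from the existence of one-way functions secure against circuits [GGM86, HILL99], and is not known to imply it.

For a distribution $P$ on $\{0,1\}^\lambda$ and a *tagging* $\sigma\colon\{0,1\}^\lambda\to\{0,1\}^{\ell-\lambda}$, let $P^\sigma$ be the distribution of $(\sigma(z),z)$ for $z\sim P$. Tagging only renames points, so it does not change the missing mass.

**Theorem 1.2 (Missing mass lower bound).** There is an efficient rule for which Assumption 1.1 implies the following. There is a constant $a$ such that, for every constant $B\ge1$ and infinitely many $\lambda$, some random tagging $\sigma$ with $\ell=\lambda^a$ satisfies

$$\mathbb E_\sigma\,\mathcal R_n(\hat p,P^\sigma)\ \ge\ \Big(\frac14-\frac1\lambda\Big)\mathbb E[U_n^2]-\ell^{-B}$$

for every distribution $P$ on $\{0,1\}^\lambda$, every $1\le n\le\ell^B$, and every estimator $\hat p$ of size at most $\ell^B$.

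The estimator may even know $P$. For uniform $P$ the bound is $1/4-o(1)$, which is the error of always answering $1/2$. Since it holds at every $n\le\ell^B$, randomizing the sample size does not help. The difficulty is computational: once $n\gg\ell$, the estimator of [FKMT26] has vanishing error on these distributions at most sample sizes.

Running an estimator of [FKMT26] on the observed points gives a matching upper bound.

**Theorem 1.3 (Efficient estimators).** For every rule and $n\ge2$, there are estimators that use $\mathrm{poly}(n,\ell)$ operations and evaluations of $f_s(x)$ and have risk

- (a) at most $\frac14\mathbb E[U_n^2]+\widetilde O(n^{-1/10})$ for every $D$;
- (b) $O(k^2/n^2+k^{3/4}/n)$ for every $D$ with at most $k$ support points.

**Corollary 1.4 (Small support).** Under Assumption 1.1, the following holds for the rule of Theorem 1.2, every $B\ge1$, and infinitely many $\ell$. For all $2\le k\le\ell^B$ and $1\le n\le\ell^B$, every estimator of size $\ell^B$ has risk $\Omega(\min\{1,k^2/n^2\})$ on some distribution with $k$ support points.

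Thus the optimal efficient risk is $\Theta(\min\{1,k^2/n^2\})$ for $n\le k^{5/4}$. A small constant error requires $\Theta(k)$ samples, as many as learning $D$. Without the size restriction, $O(\ell\sqrt k)$ samples suffice (Fact 3.3). Taking $k=\ell^B$ makes the gap nearly quadratic.

**Smoothed sample size.** The *smoothed risk* is the average of $\mathcal R_\tau$ over $\tau\in\{n,\dots,2n-1\}$. For an efficient rule, [FKMT26] achieve smoothed risk $O(\sqrt{\ell/n})$ in time $d\cdot\mathrm{poly}(n,\ell)$. We show that the exponent of $d$ is hard to improve, even at a much slower rate of convergence.

**Theorem 1.5 (Dependence on the domain size).** There is an efficient rule with the following property. Fix $\alpha\in[0,1]$ and $c,B>0$. Suppose that for all $\ell,n\ge2$, some estimator of size $d^\alpha(n\ell)^B$ has smoothed risk at most $\ell^B/n^c$ on every $D$. Then every concept class is learnable in size $2^{\alpha\lambda}\mathrm{poly}(\lambda)$.

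We know of no such learner for any $\alpha<1$. It would break every weak pseudorandom function exponentially faster than key search.

**One-way functions.** A prior is *efficient* if a randomized algorithm, in time $\mathrm{poly}(n,\ell)$, outputs a circuit that samples $D$. For such priors we identify the exact assumption. Here one-way functions are required to be secure against polynomial-size circuits for infinitely many input lengths.

**Theorem 1.6 (Efficient priors).** One-way functions do not exist if and only if, for every efficient rule and efficient prior, there are estimators of size $\mathrm{poly}(n,\ell)$ with smoothed risk $O(\sqrt{\ell/n})$ on average over the prior.

**Gaussian distributions.** For $\mathcal N(\mu,I_d)$, where $d$ now denotes the dimension, the efficient estimator of [FKMT26] has error $O(d^2/n^2+d^{3/4}/n)$ when $d\ge\log n$. They ask whether the first term can be removed. For discrete distributions, Corollary 1.4 shows that the analogous term is necessary. For Gaussians it is not.

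**Theorem 1.7 (Gaussian distributions).** For every jointly measurable family of queries $f_s\colon\mathbb R^d\to[0,1]$, there is an estimator with risk $O(\min\{1,d^{3/4}/n\})$ on every $\mathcal N(\mu,I_d)$. It uses $\mathrm{poly}(n,d)$ operations, random draws, and evaluations of $f_s(x)$.

### 1.2 Related Work

**Data-dependent probability estimation.** The lower bounds in [GNSW24a, GNSW24b, FKRTT26, FKMT26] are information-theoretic and tuned to one sample size. We are not aware of an earlier computational lower bound for a single query selected by a fixed public rule. Our hard events contain only unobserved points, so they are instances of the adaptive missing mass problem of [FKRTT26]. That paper also separates the seen and unseen parts of an event, as we do in Theorem 1.3.

**Adaptive data analysis.** The hardness results of [HU14, SU15] use many queries, asked by an analyst who shares secret keys with the distribution. Nissim, Stemmer, and Tsfadia [NST23] remove the shared secret using public-key cryptography. Our rule asks one query and has no private state, but it sees the sample.

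**Secret sharing.** We use Yao's scheme for monotone circuits (see [VNS+03, ABI+23]) and Krawczyk's idea of dispersing ciphertexts among the shares [Kra93]. The closest primitive is due to Kiayias, Osmanoglu, Russell, and Tang [KORT18], who share many secrets with different thresholds using short shares and threshold public-key encryption. We obtain what we need without public-key assumptions by applying Yao's scheme to a sorting network. Spreading an encoded secret over examples also appears in [DGR99].

**Learning and pseudorandomness.** Average-case hardness of learning gives pseudorandom generators [BFKL93]. Lemma 4.1 instead combines the equivalence between learning and refutation [Vad17, KL18] with sparse minimax strategies [LY94]. The use of inversion for Bayesian prediction in Theorem 1.6 goes back to [IL89, IL90].

## 2 Technical Overview

The rule is public, so any secret must lie in the distribution. We look for a bit that $S$ hides, but that $S$ together with almost any unseen point reveals. The rule outputs this bit on unseen points and zero on seen points. The selected event then has probability close to either $0$ or $U_n$, and the estimator can do no better than answer $U_n/2$.

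If the number of distinct observations were fixed, Shamir's secret sharing [Sha79] would provide such a bit. This number is random, however, and in the smoothed model it ranges over $\Omega(n)$ values. We therefore need a separate secret for every threshold. Independent sharings would make each point $\Omega(n)$ bits long. Information-theoretic secrecy cannot avoid this cost, because that would contradict the $O(\sqrt{\ell/n})$ upper bound.

**Short shares for all thresholds.** With computational secrecy, each point can carry a short key while its shares are encrypted in a public table. We cannot wire this table into the rule, since an estimator tailored to the rule could then know all the keys. The table must be recovered from the sample, which has only $n\ell$ bits. Encrypting all the Shamir shares would take at least $n^2$ bits.

A sorting network computes all $n$ threshold functions at once with $O(n\log^2n)$ monotone gates. Yao's scheme needs a constant number of ciphertexts per gate. The resulting table is small enough to spread over the sample, with an overhead per point that is polylogarithmic in $n$.

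**Using a worst-case assumption.** Yao's scheme needs pseudorandom strings that are longer than their keys. Since the risk is a supremum over $D$, our keys and ciphertexts need not be generated efficiently. Only decryption, which the rule performs, must be efficient. The minimax theorem extracts this weaker object from the hardness of learning. It preserves the key length, which is why Theorem 1.5 preserves the exponent.

**Gaussian distributions.** For Gaussians, a fresh observation lets us sample along the segment from our current mean to the true mean. We can therefore estimate the average gradient of the query value along this segment. This linearizes the error exactly and removes the Taylor remainder responsible for the $d^2/n^2$ term.

## 3 Preliminaries

Circuits have fan-in two, and their size counts inputs, constants, and gates. An estimator outputs a binary fraction in $[0,1]$ and may use a different circuit for each sample size. Logarithms are natural unless a base is given. For a random variable $X$, let $\|X\|_2=(\mathbb EX^2)^{1/2}$.

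A *comparator* maps two input wires $a,a'$ to two new wires $a\vee a'$ and $a\wedge a'$.

**Fact 3.1 (Sorting networks [Bat68]).** For $m\ge2$, there is a network of comparators with $m$ input wires and $W_m=O(m\log^2m)$ wires in total, constructible in time $\mathrm{poly}(m)$. Each wire enters at most one comparator, and the output wires $o_1,\dots,o_m$ enter none. On the indicator vector of $I\subseteq[m]$, the wire $o_j$ has value one exactly when $|I|\ge j$.

**Fact 3.2 (Boosting [Sch90, FS97]).** Suppose that a circuit of size $t$ reads $b$ bits, consisting of labeled examples, a test point, and random coins. If its prediction error is at most $1/2-\gamma$ for every key and every distribution, then the class is learnable in size $t\cdot\mathrm{poly}(b,1/\gamma)$.

The dependence on $t$ is linear because boosting calls the circuit as a black box, and each weak hypothesis is specified by at most $b$ bits.

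**Fact 3.3 ([FKMT26]).** For every rule on a domain of size $d\ge2$, there are estimators with

- (a) risk $O\big(d^{1/4}\sqrt{\log(1+d/n)/n}\big)$, using $\mathrm{poly}(n,d)$ operations and evaluations of $f_s(x)$;
- (b) risk $O\big(k^{1/4}\sqrt{\log(1+d/n)/n}\big)$ on distributions with at most $k$ support points;
- (c) smoothed risk $O\big(\sqrt{\log(1+d/n)/n}\big)$.

Parts (a) and (c) are their Theorems 1.1 and 1.4. For (b), the proof of their Lemma 3.4 bounds the amplifier's $\chi^2$ divergence by $2k/n^2$, so the proof of (a) applies with $\gamma=\sqrt{2k}/n$ in their Theorem 5.2.

As in that paper, our upper bounds count arithmetic operations and elementary functions. The updates in (a) need only inverse-polynomial accuracy [FKMT26, Appendix C], so they can be carried out by polynomial-size circuits.

## 4 A Simple Lower Bound for Smoothed Sample Size

We state the two lemmas behind all of our lower bounds, deduce Theorem 1.5, and then prove the lemmas.

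A *$(t,\delta)$-pad source* with lengths $\lambda\le p$ is a distribution over pairs $(g,\kappa)$. Here $\kappa\in\{0,1\}^\lambda$, and $g$ is a $p$-bit description of a circuit from $\lambda$ bits to $2\lambda$ bits. We require every circuit $Q$ of size at most $t$ to satisfy

$$\big|\mathbb P[Q(g,g(\kappa))=1]-\mathbb P[Q(g,u)=1]\big|\le\delta,$$

where $u$ is an independent uniform string. The source need not be efficiently samplable.

**Lemma 4.1 (Pads from hardness of learning).** For every concept class there is a polynomial $p$ such that, for all $\lambda,t\ge1$ and $0<\delta<1$, at least one of the following holds:

- there is a $(t,\delta)$-pad source with lengths $\lambda$ and $p(\lambda)$;
- $C_\lambda$ is learnable in size $t\cdot\mathrm{poly}(\lambda,1/\delta)$.

**Lemma 4.2 (A secret for every threshold).** There are a polynomial-time algorithm $\mathsf{Dec}$ and a constant $c_0$ with the following property. Suppose that a $(t,\delta)$-pad source with lengths $\lambda,p$ exists, and let $m\ge2$. Then there is a joint distribution of keys $\kappa_1,\dots,\kappa_m\in\{0,1\}^\lambda$, bits $b_1,\dots,b_m$, and a table $\mathsf T$ that satisfies the conditions below, where $\kappa_I=\{(i,\kappa_i):i\in I\}$.

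1. The length $L$ of $\mathsf T$ depends only on $m,\lambda,p$, and $mp\le L=O(pW_m)$.
2. For every nonempty $I\subseteq[m]$, we have $\mathsf{Dec}(\mathsf T,\kappa_I)=b_{|I|}$.
3. Let $I\subsetneq[m]$ and $V\in[0,1]$. Every randomized circuit $A$ with output in $[0,1]$ and $c_0(\mathrm{size}(A)+L)\le t$ satisfies

$$\mathbb E\big(A(\mathsf T,\kappa_I)-Vb_{|I|+1}\big)^2\ \ge\ V^2/4-2W_m\delta.\tag{1}$$

In the first construction, the table and the keys travel in different observations. This keeps each point barely longer than one key.

**Construction 1 (Table points and key points).**

*Parameters.* Given $m,\lambda,p$, let $n=\lceil2L\log(64L)\rceil$ and $\beta=m/n\le1/2$.

*Prior and distribution.* Draw the keys and table of Lemma 4.2. The distribution $D$ gives probability $1/n$ to each key point $(1,i,\kappa_i)$, for $i\in[m]$. It gives probability $(1-\beta)/L$ to each table point $(0,j,\mathsf T[j])$, for $j\in[L]$. With self-delimiting indices and padding, these points have length $\ell=\lambda+O(\log n)$.

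*Selected event.* The rule assembles a table from the table points in $s$ and collects the key points in $s$, whose indices form a set $I$. If $x$ is a key point with index outside $I$, then $f_s(x)$ is the output of $\mathsf{Dec}$ on the table and the keys in $s$ and $x$. Otherwise, and on malformed inputs, $f_s(x)=0$.

This rule is efficient and does not depend on the concept class.

*Proof of Theorem 1.5.* Fix a concept class and take $p=p(\lambda)$ from Lemma 4.1. Let $m=\lambda^K$ for a positive integer $K$. For all large $\lambda$, we have $\ell\le2\lambda$, $n\ge m$, and

$$1/\beta=O(p\log^2m\,\log L)\le\lambda p.$$

We can therefore fix $K$ so that, for all large $\lambda$,

$$\ell^B/n^c<2^{-13}\beta^2.\tag{2}$$

Set $\delta=2^{-14}\beta^2/W_m$. Let $t$ be a sufficiently large constant multiple of $d^\alpha(n\ell)^B+n\ell$. Then $t=2^{\alpha\lambda}\mathrm{poly}(\lambda)$ and $1/\delta=\mathrm{poly}(\lambda)$. By Lemma 4.1, it suffices to show that no $(t,\delta)$-pad source with these lengths exists. Suppose that one does, and draw $D$ from Construction 1.

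Fix a sample size $\tau\in\{n,\dots,2n-1\}$. The *pattern* of the sample is its sequence of point types and indices. It is independent of the keys and the table. The pattern determines $I$, the unseen key mass $V=(m-|I|)/n$, and the event $E$ that every table position appears. We have

$$\mathbb P(E^c)\le Le^{-n/(2L)}\le\frac1{64},\qquad \mathbb EV\ge\beta\Big(1-\frac1n\Big)^{2n}\ge\frac\beta{16}.$$

Since $V\le\beta$, it follows that $\mathbb E[V\mathbf 1_E]\ge\beta/32$.

Condition on a pattern for which $E$ holds and $V>0$. Every unseen key point decodes to the same bit, so $D(f_S)=Vb_{|I|+1}$. With the pattern wired in, the estimator becomes a circuit with input $(\mathsf T,\kappa_I)$, and (1) applies. Averaging over patterns and using Jensen's inequality gives

$$\mathbb E_D\,\mathcal R_\tau(\hat p,D)\ \ge\ \frac14\Big(\frac\beta{32}\Big)^2-2W_m\delta=2^{-13}\beta^2.\tag{3}$$

This holds for every $\tau$. By (2), it contradicts the assumed smoothed risk. ∎

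If an estimator receives the rule as an input circuit, we may put the table inside the rule. Taking $D$ uniform on $m\ge2n/\varepsilon$ key points then gives $V\ge1-\varepsilon$. For such estimators, the same conclusion follows from smoothed risk $1/4-\varepsilon$ at any polynomial sample size.

### 4.1 Pads from Hardness of Learning

*Proof of Lemma 4.1.* Let $q=2\lambda$. For a list of points $x=(x_1,\dots,x_q)$, define

$$g_x(\kappa)=\big(C_\lambda(\kappa,x_1),\dots,C_\lambda(\kappa,x_q)\big).$$

We describe $g_x$ by a fixed string with the bits of $x$ inserted as constant gates, padded to a polynomial length $p\ge\lambda$.

Consider a finite zero-sum game. The minimizer chooses $(x,\kappa)$. The maximizer chooses a test $Q$, which is a deterministic circuit of size at most $t$ or the negation of one. The payoff is

$$Q(g_x,g_x(\kappa))-\mathbb E_uQ(g_x,u).$$

If the value is at most $\delta$, an optimal mixed strategy of the minimizer gives a $(t,\delta)$-pad source.

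Otherwise, by the minimax theorem, some distribution over tests has expected payoff above $\delta$ against every $(x,\kappa)$. There are at most $2^{p+\lambda}$ such pairs. Hoeffding's inequality and a union bound give a list of $O(p/\delta^2)$ tests whose average payoff against every pair is at least $\delta/2$. Let $Q$ be a uniformly random member of this list.

We turn $Q$ into a predictor that uses $q-1$ labeled examples. Choose $i\in[q]$ uniformly. Put the test point in position $i$ and the examples in the other positions. Keep the true labels before position $i$, and use independent uniform bits $u_i,\dots,u_q$ as the remaining labels. Predict $u_i$ if $Q$ accepts and $1-u_i$ otherwise.

Fix a key and a distribution of points. Let $a_i$ be the acceptance probability on $q$ independent points when the first $i$ labels are true and the rest are uniform. Let $a_i'$ be the same probability with label $i$ flipped, so that $a_{i-1}=(a_i+a_i')/2$. Given $i$, the prediction is correct with probability

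$$\tfrac12a_i+\tfrac12(1-a_i')=\tfrac12+a_i-a_{i-1}.$$

Averaging over $i$, the advantage is $(a_q-a_0)/q\ge\delta/(2q)$. The predictor has size $t\cdot\mathrm{poly}(\lambda,1/\delta)$ and reads $\mathrm{poly}(\lambda,1/\delta)$ bits. Fact 3.2 completes the proof. ∎

### 4.2 A Secret for Every Threshold

*Proof of Lemma 4.2.* For each wire $w$ of the network in Fact 3.1, draw $(g_w,\kappa_w)$ independently from the pad source. Split the pad $r_w=g_w(\kappa_w)$ into halves $r_w^1,r_w^2$. The keys $\kappa_1,\dots,\kappa_m$ are those of the input wires, and $b_j$ is the first bit of $r_{o_j}$.

The table lists $m,\lambda,p$ and every $g_w$. For each comparator with inputs $a,a'$ and outputs $u=a\vee a'$ and $v=a\wedge a'$, it also lists

$$\kappa_u\oplus r_a^1,\qquad\kappa_u\oplus r_{a'}^1,\qquad\kappa_v\oplus r_a^2\oplus r_{a'}^2.\tag{4}$$

Its length is as claimed.

**Decoding.** Evaluate the network on the indicator of $I$. The key of a wire determines its pad. By (4), either input pad reveals the key of the OR output, and both together reveal the key of the AND output. In topological order, $\mathsf{Dec}$ thus recovers the key of every wire with value one. These wires include $o_{|I|}$, which proves part 2.

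**Secrecy.** Let $b=b_{|I|+1}$. Let $\hat b$ be a guess computed from $(\mathsf T,\kappa_I)$ by a circuit of size $O(\mathrm{size}(A))$. We claim that

$$\mathbb P(\hat b=b)\le\tfrac12+W_m\delta.\tag{5}$$

List the wires with value zero in topological order as $w_1,\dots,w_h$. In experiment $H_i$, replace the pads of $w_1,\dots,w_i$ by independent uniform strings, both in the table and in the definition of $b$. Thus $H_0$ is the real experiment. The wire $o_{|I|+1}$ has value zero and enters no comparator. In $H_h$, the bit $b$ is therefore uniform and independent of $(\mathsf T,\kappa_I)$, and the guess succeeds with probability $1/2$.

To compare $H_{i-1}$ and $H_i$, let $w=w_i$. We check that in both experiments the key $\kappa_w$ matters only through $(g_w,r_w)$.

- If $w$ is an input wire, then $w\notin I$, and no entry in (4) encrypts $\kappa_w$.
- If $w=a\vee a'$, both inputs have value zero and precede $w$. The strings $r_a^1,r_{a'}^1$ are independent, uniform, and used nowhere else. They mask the two entries that encrypt $\kappa_w$.
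- If $w=a\wedge a'$, some input, say $a$, has value zero. The string $r_a^2$ is uniform and used nowhere else. It masks the entry that encrypts $\kappa_w$.

In each case we can replace the entries that encrypt $\kappa_w$ by fresh uniform strings, without changing the distribution of $(\mathsf T,\kappa_I,b)$.

After this replacement, both experiments apply the same function to $(g_w,r_w)$ and to randomness independent of that pair. The pad is $g_w(\kappa_w)$ in $H_{i-1}$ and uniform in $H_i$. Fix the independent randomness. Building $(\mathsf T,\kappa_I,b)$ then takes $O(L)$ constants and XOR gates. For a suitable $c_0$, testing whether $\hat b=b$ takes size at most $t$. The two success probabilities thus differ by at most $\delta$. Summing over $i$ proves (5).

**Squared error.** Write $A$ for the output of the circuit, and let $\varepsilon=W_m\delta$. Apply (5) to a guess that equals one with probability $A$, and to the constant guess one. This gives

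$$\mathbb E[(A-\tfrac12)(b-\tfrac12)]\le\varepsilon/2,\qquad\mathbb E[b-\tfrac12]\le\varepsilon.$$

Since $A-V/2=(A-\frac12)+\frac{1-V}2$, we obtain $\mathbb E[(A-V/2)(b-\frac12)]\le\varepsilon$. Therefore

$$\mathbb E(A-Vb)^2=\mathbb E\big(A-\tfrac V2\big)^2+\frac{V^2}4-2V\,\mathbb E\big[(A-\tfrac V2)(b-\tfrac12)\big]\ \ge\ \frac{V^2}4-2\varepsilon.\qquad∎$$

## 5 The Missing Mass

### 5.1 Lower Bound for Every Distribution

To handle an arbitrary $P$, we give every point both a key and a piece of the table. We use a separate table for each dyadic range of the number of distinct observations. Identify $\{0,1\}^\lambda$ with the field $\mathbb F_{2^\lambda}$.

**Construction 2 (Tags).**

*Parameters.* Fix a pad source with lengths $\lambda,p$ and an integer $J\le\lambda$. Let $m_j=\lambda2^{j+1}$ for $0\le j\le J$.

*Tagging.* Independently for each $j$, draw keys $\kappa_{j,1},\dots,\kappa_{j,m_j}$ and a table $\mathsf T_j$ from Lemma 4.2. Also draw an independent uniform function $h_j\colon\{0,1\}^\lambda\to[m_j]$. The table has $O(p\lambda^32^j)$ bits. After padding, regard it as the coefficients of $O(p\lambda^2)$ polynomials of degree less than $2^j$ over $\mathbb F_{2^\lambda}$.

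The tag $\sigma(z)$ begins with a header that gives $\lambda$, a representation of the field, and the block lengths. For each $j$, it then has a block containing $h_j(z)$, the key $\kappa_{j,h_j(z)}$, and the values at $z$ of the polynomials for $\mathsf T_j$.

*Selected event.* If $s$ has $K$ distinct points, let $j=\lfloor\log_2K\rfloor$. The rule recovers $\mathsf T_j$ by interpolation from the lexicographically first $2^j$ of them. It reads the indices and keys in block $j$, and we let $I$ be the set of indices in $s$. If the index of $x$ is outside $I$, then $f_s(x)$ is the output of $\mathsf{Dec}$ on $\mathsf T_j$ and the keys in $s$ and $x$. Otherwise, and on malformed inputs, $f_s(x)=0$.

The rule is efficient and depends only on the set of observed points.

*Proof of Theorem 1.2.* Take a class as in Assumption 1.1 and its polynomial $p$ from Lemma 4.1. For every $J\le\lambda$, a tag has $O(p\lambda^4)$ bits. We can thus choose $a$, independently of $B$, and pad the tagged points to length $\ell=\lambda^a$.

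Set $J=\lfloor\log_2\ell^B\rfloor$, which is at most $\lambda$ for large $\lambda$, and $\delta=\ell^{-B}/(2\max_jW_{m_j})$. Let $t$ be a sufficiently large polynomial in $\lambda$. Since $1/\delta$ is also polynomially bounded, Lemma 4.1 gives a $(t,\delta)$-pad source for infinitely many $\lambda$. Use this source in Construction 2.

Condition on the untagged sample $Z\sim P^n$, which is independent of $\sigma$. This fixes $K$, $j\le J$, and $U_n$. Condition also on $h_j$ and on all blocks other than block $j$. This fixes $I\subsetneq[m_j]$ and

$$V=P(\{z:h_j(z)\notin I\}),$$

and it leaves the distribution of the keys and table for block $j$ unchanged.

By part 2 of Lemma 4.2, the selected event has probability $Vb_{|I|+1}$, where the bit belongs to block $j$. The tagged sample is computed from $\mathsf T_j$ and the keys indexed by $I$ by a polynomial-size circuit, which evaluates polynomials at fixed points. Compose this circuit with $\hat p$. For $t$ large enough, (1) bounds the conditional risk below by $V^2/4-\ell^{-B}$.

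It remains to average over $h_j$. For an unobserved $z$, the index $h_j(z)$ is uniform and independent of $I$. Since $|I|\le K<2^{j+1}$, this index lies in $I$ with probability at most $1/\lambda$. Thus $\mathbb E[V\mid Z]\ge(1-1/\lambda)U_n$, and Jensen's inequality gives $\mathbb E[V^2\mid Z]\ge(1-2/\lambda)U_n^2$. Averaging over $Z$ proves the theorem. ∎

*Proof of Corollary 1.4.* Let $n'=\max\{n,k\}$. Let $P$ give probability $1/n'$ to each of $k-1$ points and the remaining probability to one more point. Then

$$\mathbb EU_n\ge\frac{k-1}{n'}\Big(1-\frac1{n'}\Big)^{n}\ge\frac k{8n'}.$$

Hence $\mathbb E[U_n^2]\ge\min\{1,k^2/n^2\}/64$. Apply Theorem 1.2 with $3B$ in place of $B$. Its additive term $\ell^{-3B}$ is of smaller order than this bound. Some tagging has risk at least the average over taggings. ∎

### 5.2 Estimating the Observed Part

*Proof of Theorem 1.3.* Fix $1\le r<n$ and let $n_0=n-r$. Let $A$ be the set of points among the first $n_0$ observations. Suppose that $N$ of the last $r$ observations lie in $A$.

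Condition on the first $n_0$ observations, the positions of these $N$ observations, and all observations outside $A$. The $N$ remaining observations are independent draws from $D(\cdot\mid A)$. The map from them to the restriction of $f_S$ to $A$ is a rule on the domain $A$, and we can evaluate it.

Apply Fact 3.3(a) to this rule to obtain an estimate $\hat q$ of $q=D(f_S\mid A)$. If $|A|=1$, we can take $\hat q=q$, and if $N=0$, we take $\hat q=0$. We return

$$\hat p=\frac Nr\,\hat q+\frac12\Big(1-\frac Nr\Big).$$

Since $|A|\le n$, this takes polynomially many operations and evaluations.

Let $w=D(A)=1-U_{n_0}$, and write $D(f_S)=wq+(1-w)q'$ with $q'\in[0,1]$. Then

$$\hat p-D(f_S)=\frac Nr(\hat q-q)+\Big(\frac Nr-w\Big)\Big(q-\frac12\Big)+U_{n_0}\Big(\frac12-q'\Big).$$

Suppose that $|A|\le M$ always holds. The function $N\log(1+M/N)$ increases with $N$, so Fact 3.3(a) bounds the second moment of the first term by $O(M^{1/4}\sqrt{\log(1+M/r)/r})$. Given the first $n_0$ observations, $N$ is binomial with parameters $r$ and $w$. The second term therefore has norm at most $1/(4\sqrt r)$. The triangle inequality gives

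$$\sqrt{\mathcal R_n(\hat p,D)}\le\frac12\|U_{n_0}\|_2+O\Big(M^{1/8}\Big(\frac{\log(1+M/r)}r\Big)^{1/4}+\frac1{\sqrt r}\Big).\tag{6}$$

For (a), observe that $U_{n_0}-U_n$ is the mass of the points that first appear among the last $r$ observations. A point $x$ does so with probability at most $rD(x)e^{-n_0D(x)}$. Two distinct points both do so with probability at most the product of their bounds. Since $ye^{-y}\le1$ and $y^2e^{-y}\le1$ for $y\ge0$,

$$\mathbb E(U_{n_0}-U_n)^2\le r\sum_xD(x)^3e^{-n_0D(x)}+\Big(r\sum_xD(x)^2e^{-n_0D(x)}\Big)^2\le\frac{2r^2}{n_0^2}.$$

With $M=n$ and $r=\lceil n^{9/10}/2\rceil$, the right side of (6) is at most $\frac12\|U_n\|_2+\widetilde O(n^{-1/10})$. Squaring proves (a).

For (b), take $M=k$ and $r=\lfloor n/2\rfloor$. Expanding the square as before,

$$\mathbb EU_{n_0}^2\le\sum_xD(x)^2e^{-n_0D(x)}+\Big(\sum_xD(x)e^{-n_0D(x)}\Big)^2\le\frac{2k^2}{n_0^2}.$$

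Substituting this bound and $\log(1+k/r)\le k/r$ in (6) proves (b). ∎

## 6 One-Way Functions

We use two standard results, with the convention on input lengths from Section 1.1.

- If one-way functions exist, there is a polynomial-time generator $g\colon\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ such that, for every polynomial $t$, $g$ with a uniform key is a $(t,1/t)$-pad source for infinitely many $\lambda$ [HILL99].
- If they do not exist, then for every polynomial-time function $F$ there are polynomial-size circuits that, given $F(\omega)$ for uniform $\omega$, output $\omega'$ such that $(F(\omega),\omega')$ and $(F(\omega),\omega)$ are within any prescribed inverse-polynomial total variation distance [IL89].

*Proof of Theorem 1.6.* Suppose that one-way functions exist. Use the generator as the pad source in Construction 1, and choose $m=\lambda^K$ so that (2) holds with $B=1$ and $c=1/2$. This prior is efficient and does not depend on the size of the estimator. For any polynomial-size estimator, (3) holds for infinitely many $\lambda$. Its average smoothed risk then exceeds $\ell/\sqrt n$, which is not $O(\sqrt{\ell/n})$.

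Suppose instead that one-way functions do not exist. For each sample size $\tau$, let $F$ map the coins of the prior and of the sampler to $S$. Invert $F$ on $S$ with error $1/n$, and use the recovered coins to construct a sampler for a distribution $D'$. Return the average of $f_S$ over $n$ independent draws from $D'$.

At a cost of $1/n$ in risk, we may assume that $D$ and $D'$ are independent draws from the posterior given $S$. Then

$$\mathbb E\big(D'(f_S)-D(f_S)\big)^2=2\,\mathbb E\operatorname{Var}\big(D(f_S)\mid S\big).$$

The expected posterior variance is at most the average risk of any estimator. By Fact 3.3(c), its average over $\tau$ is $O(\sqrt{\ell/n})$. The final sampling adds at most $1/(4n)$. ∎

## 7 Gaussian Distributions

Let $D_v=\mathcal N(v,I_d)$. We keep the reverse order of amplification and updates from [FKMT26], as well as their quartic penalty. The new ingredient is an exact linearization, based on the rotation in the Maurey–Pisier proof of Gaussian concentration [Pis86].

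**Lemma 7.1 (Exact linearization).** Let $f\colon\mathbb R^d\to[0,1]$ be measurable, and let $\psi(v)=D_v(f)$. Independently draw $Y,Y'\sim D_\mu$, standard normal vectors $Z_0,\dots,Z_d$, and a uniform angle $\phi\in[0,\pi/2]$. For $v\in\mathbb R^d$, define

$$G=\frac\pi{2d}\sum_{j=1}^df\big(v+(Y-v)\sin\phi+Z_j\cos\phi\big)Z_j,\qquad\hat g=\big(f(v+Z_0)-f(Y')\big)G.$$

Then $\mathbb E\langle\hat g,v-\mu\rangle=(\psi(v)-\psi(\mu))^2$ and $\mathbb E\|\hat g\|^2\le5$.

*Proof of Theorem 1.7.* If $n^2<8d$, return $1/2$. Otherwise, let $\hat\mu_s$ be the empirical mean of $s$. Draw $n+2$ standard normal vectors, subtract their average, and add $\hat\mu_s$ to each. Write the result as $\mathsf{Amp}(s)=(s',y,y')$.

This is the amplifier of [FKMT26, Lemma 6.2] with one more output. After an orthogonal change of coordinates, its distribution on $S\sim D_\mu^n$ differs from $D_\mu^{n+2}$ only in $d$ coordinates, whose variance is $1+2/n$. By [FKMT26, Fact A.2], the $\chi^2$ divergence is

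$$(1-4/n^2)^{-d/2}-1\le e^{4d/n^2}-1\le\gamma^2,\qquad\gamma=\sqrt{8d}/n.$$

Let $\Phi(v)=\frac12\|v-\mu\|^2$ and $P_s(v)=2\|v-\hat\mu_s\|^4$. Then

$$\Phi(v)^2\le P_s(v)+P_s(\mu),\qquad R^2:=\mathbb EP_S(\mu)=2d(d+2)/n^2.$$

For $\eta,\rho>0$, compute $\hat g$ from $f_s,v,y,y'$ as in Lemma 7.1, and set

$$\mathsf U_s(v,y,y')=\arg\min_w\Big\{\tfrac12\|w-v+\eta\hat g\|^2+\rho P_s(w)\Big\}.$$

The minimizer $v^+$ lies on the segment from $\hat\mu_s$ to $v-\eta\hat g$ and is found by solving a cubic equation. Strong convexity of the objective gives

$$\Phi(v^+)+\rho P_s(v^+)\le\Phi(v-\eta\hat g)+\rho P_s(\mu).\tag{7}$$

Define $q_0(s)=\hat\mu_s$ and $q_{i+1}(s)=\mathsf U_{s'}(q_i(s'),y,y')$, where $(s',y,y')=\mathsf{Amp}(s)$ and all internal randomness is fresh. For $S\sim D_\mu^n$, let

$$K_i=\mathbb E\,\Phi(q_i(S)),\qquad e_i=\mathbb E\big(D_{q_i(S)}(f_S)-D_\mu(f_S)\big)^2.$$

Let $V=\mathsf U_{\bar S}(q_i(\bar S),Y,Y')$ for $(\bar S,Y,Y')\sim D_\mu^{n+2}$. We expand the square in (7), apply Lemma 7.1 conditional on $\bar S$ and $q_i(\bar S)$, and use the bound on $\Phi^2$. This gives

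$$\mathbb E\Phi(V)+\rho\,\mathbb E\Phi(V)^2\le K_i-\eta e_i+3\eta^2+2\rho R^2.$$

By Cauchy–Schwarz and the $\chi^2$ bound, $K_{i+1}\le\mathbb E\Phi(V)+\gamma\|\Phi(V)\|_2$. Since $\gamma x-\rho x^2\le\gamma^2/(4\rho)$,

$$\eta e_i\le K_i-K_{i+1}+3\eta^2+2\rho R^2+\frac{\gamma^2}{4\rho}.$$

Take $\rho=\gamma/R$, $\eta=\sqrt{\gamma R}$, and $T=\lceil1/\gamma\rceil$. As $K_0=d/(2n)\le R$, summing gives

$$\frac1T\sum_{i<T}e_i=O(\sqrt{\gamma R})=O(d^{3/4}/n).$$

The estimator chooses $i\in\{0,\dots,T-1\}$ uniformly and averages $f_S$ over $n$ draws from $D_{q_i(S)}$. This sampling adds at most $1/(4n)$ to the risk. There are $O(n)$ updates, each of polynomial cost. ∎

*Proof of Lemma 7.1.* Differentiating the Gaussian density gives $\nabla\psi(v)=\mathbb E[f(v+Z_0)Z_0]$; see [FKMT26, Lemma A.5]. Fix $\phi$ and let

$$v_\phi=v+(\mu-v)\sin\phi,\qquad W=(Y-\mu)\sin\phi+Z_j\cos\phi.$$

The argument of $f$ in the $j$th summand of $G$ is $v_\phi+W$. The vector $W$ is standard normal, and $\mathbb E[Z_j\mid W]=W\cos\phi$. Therefore $\mathbb E[G\mid\phi]=\frac\pi2\nabla\psi(v_\phi)\cos\phi$. Averaging over $\phi$ and substituting $x=\sin\phi$, we obtain

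$$\mathbb EG=\int_0^1\nabla\psi\big(v+x(\mu-v)\big)\,dx,\qquad\langle\mathbb EG,v-\mu\rangle=\psi(v)-\psi(\mu).$$

The factor $f(v+Z_0)-f(Y')$ is independent of $G$ and has mean $\psi(v)-\psi(\mu)$. This proves the identity.

That factor also has absolute value at most one. Given $Y$ and $\phi$, the $d$ summands are independent. Each has a mean of norm at most one and a second moment of at most $d$. Hence $\mathbb E\|\hat g\|^2\le\frac{\pi^2}4(1+1)\le5$. ∎

## 8 Open Questions

For arbitrary distributions we prove only one direction of the relation with learning. Does efficient PAC learning of circuits imply efficient estimation with a smoothed sample size? The algorithm of [FKMT26] reduces estimation to an online learning problem, which may be harder.

Theorem 1.2 gives the sharp constant with points of length $\mathrm{poly}(\lambda)$. Theorem 1.5 uses points of length $(1+o(1))\lambda$, but forces only an error of $1/\mathrm{poly}(\ell)$. Is there a fixed efficient rule for which constant error requires time $d^{1-o(1)}$ under a comparable assumption?

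Finally, our rules are designed to be hard. It would be interesting to know whether the missing mass is a computational barrier for a learning algorithm used in practice.
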